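\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,times}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{~$\dashv$\par\medskip}
\newcommand{\imp}{\rightharpoonup}
\newcommand{\coimp}{\leftharpoondown}
\newcommand{\Log}{\mathtt{Log}}
\newcommand{\tr}{\mathtt{tr}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cf}{\mathbf{f}}
\newcommand{\cb}{\mathbf{b}}
\newcommand{\cd}{\mathbf{d}}
\newcommand{\cu}{\mathbf{u}}
\newcommand{\ser}{\mathbf{ser}}
\newcommand{\refl}{\mathbf{ref}}
\newcommand{\sym}{\mathbf{sym}}
\newcommand{\tra}{\mathbf{tra}}
\newcommand{\Euc}{\mathbf{Euc}}
\newcommand{\dtm}{\mathbf{det}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\begin{document}
\title{Four intuitionistic modal connectives:\\ finite axiomatizability and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
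\maketitle

\begin{abstract}
We consider Balbiani and Gencer's language, which has implication, co-implication and four modal connectives, over frames based on preorders.
For every combination of the four confluence conditions, seriality, reflexivity, symmetry and transitivity, we determine whether the corresponding logic is finitely axiomatizable.
When it is, we give axioms.
When it is not, as happens for the class of all transitive frames, we show that no axiomatization uses a bounded number of atoms.
We prove that the combinations without confluence conditions determine $\PSPACE$-complete logics, the minimal logic being one of them.
\end{abstract}
Intuitionistic modal logics.
Completeness.
Canonical model construction.
Non-finite axiomatizability.
Complexity.

\section{Introduction}

In a model $(W,\leq,R,V)$ where $\leq$ and $R$ are not required to interact, possibility can be made hereditary in two ways.
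One can ask, with P\v{r}enosil~\cite{Prenosil}, that some smaller world have a suitable $R$-successor.
One can also ask, with Wijesekera~\cite{Wijesekera}, that every greater world have one.
Balbiani and Gencer~\cite{BG} put the two resulting connectives $\lozenge$ and $\blacklozenge$, together with their duals $\square$ and $\blacksquare$, on top of Rauszer's bi-intuitionistic logic~\cite{Rauszer}.
They axiomatize the logic $\LL_{\min}$ of all frames and prove it decidable.
They also axiomatize the logics of serial frames, of reflexive frames, and of frames with forward confluence, downward confluence or both.

They leave open whether finitely many axioms suffice for symmetry, for transitivity, and for the remaining combinations of confluence conditions.
They also ask for the complexity of $\LL_{\min}$, and whether two of their inference rules can be traded for axioms.
This article answers these questions.

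Write $\cf,\cb,\cd,\cu$ for forward, backward, downward and upward confluence.
Our main result (Proposition~\ref{main}) concerns the $256$ subsets $\Sigma$ of $\{\cf,\cb,\cd,\cu,\ser,\refl,\sym,\tra\}$.
\begin{quote}
{\em The logic of the frames satisfying $\Sigma$ is finitely axiomatizable if and only if $\tra\notin\Sigma$, or $\Sigma$ contains both $\cf$ and $\cd$, or $\Sigma$ contains $\sym$ and a confluence condition.
In all other cases, it has no axiomatization with a bounded number of atoms.}
\end{quote}
We also show that the logic of deterministic frames is finitely axiomatizable, whereas the logic of Euclidean frames is not.
As for complexity, we show that the logic is $\PSPACE$-complete whenever $\Sigma\subseteq\{\ser,\refl,\sym,\tra\}$ (Proposition~\ref{pspace}).

Apart from~\cite{BG}, the closest completeness results concern languages with two modal connectives: see~\cite{FischerServi,FIK,LIK,BGmin} without co-implication and~\cite{Prenosil,FMZ} with it.
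The recent decision procedures for transitive intuitionistic modal logics~\cite{FD,Girlando} and the survey~\cite{Sato} deal with two modal connectives as well.
The presence of $\blacklozenge$ and $\blacksquare$ matters.
Without them, transitivity alone validates nothing new, since one can split each world into two $\leq$-equivalent copies, one emitting the $R$-edges and the other receiving them.

Several of our tools are borrowed.
The relation $M$ between prime filters is the usual canonical relation, as in~\cite{FischerServi,Prenosil}.
Worlds that carry their own set of successors go back to Wijesekera's segments~\cite{Wijesekera}, and Proposition~\ref{existence} recasts the Existence Properties of~\cite{BG} in these terms.
Most of our axioms are familiar; the one for backward confluence is Fischer Servi's.
The negative results follow the classical strategy of exhibiting frames whose defect cannot be detected with few atoms~\cite{MSS,HKKM}; our contribution there lies in the frames and the formulas.
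Finally, an embedding into a classical tense logic was suggested in~\cite{BG} as a route to complexity bounds, and Dalmonte~\cite{Dalmonte} uses fusions for a similar purpose.
Our upper bound is a reduction to a theorem of Horrocks, Sattler and Tobies~\cite{HST}.

Section~\ref{sec:semantics} recalls the language and Section~\ref{sec:axioms} presents the axioms.
Sections~\ref{sec:existence} and~\ref{sec:canonical} establish completeness.
Section~\ref{sec:negative} contains the negative results and concludes the classification.
Section~\ref{sec:complexity} is about complexity.

For a binary relation $R$, we put $R(s)=\{t: sRt\}$, and $s\,(R\circ S)\,u$ means that $sRt$ and $tSu$ for some $t$.
An {\em upset}\/ of a preorder is an upward closed subset.
A nonempty family of sets is {\em directed}\/ if the intersection of any two members includes a member.

\section{Syntax and relational semantics}\label{sec:semantics}

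The language and the semantics are those of~\cite{BG}.

\subsection{Formulas and models}

Formulas are built from countably many atoms with $\imp$, $\coimp$, $\top$, $\bot$, $\vee$, $\wedge$, $\lozenge$, $\square$, $\blacklozenge$ and $\blacksquare$.
The connectives $\imp$ and $\coimp$ bind least strongly.
The length of $A$ is denoted $\|A\|$.

A {\em frame}\/ $(W,\leq,R)$ consists of a nonempty set, a preorder on it and a binary relation on it.
A {\em model}\/ adds a valuation $V$ sending atoms to upsets.
Atoms, $\top$, $\bot$, $\vee$ and $\wedge$ are evaluated pointwise, and
\begin{itemize}
\item $s\models A\imp B$ iff every $t\geq s$ satisfying $A$ satisfies $B$,
\item $s\models A\coimp B$ iff some $t\leq s$ satisfies $B$ and does not satisfy $A$,
\item $s\models\lozenge A$ iff for some $t\leq s$, some element of $R(t)$ satisfies $A$,
\item $s\models\square A$ iff for every $t\geq s$, every element of $R(t)$ satisfies $A$,
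\item $s\models\blacklozenge A$ iff for every $t\geq s$, some element of $R(t)$ satisfies $A$,
\item $s\models\blacksquare A$ iff for some $t\leq s$, every element of $R(t)$ satisfies $A$.
\end{itemize}
The {\em truth set}\/ $[A]=\{s:s\models A\}$ is always an upset.
The {\em signed formula}\/ $(+,A)$ is true in a model if $[A]=W$, and $(-,A)$ is true in it if $[A]=\emptyset$.
For a class $\CC$ of frames, $\Log(\CC)$ is the set of signed formulas true in all models based on frames in $\CC$.
Validity of an unsigned formula $A$ means validity of $(+,A)$.

\subsection{Classes of frames}

The confluence conditions are
\[
\begin{array}{ll}
\cf:\ {\geq}\circ R\subseteq R\circ{\geq},\qquad&\cb:\ R\circ{\leq}\subseteq{\leq}\circ R,\\
\cd:\ {\leq}\circ R\subseteq R\circ{\leq},&\cu:\ R\circ{\geq}\subseteq{\geq}\circ R.
\end{array}
\]
The conditions $\ser$, $\refl$, $\sym$, $\tra$ and $\Euc$ say that $R$ is serial, reflexive, symmetric, transitive and Euclidean, respectively.
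The condition $\dtm$ says that each $R(s)$ has at most one element.
For a set $\Sigma$ of conditions, $\CC_\Sigma$ is the class of frames satisfying all of them.

By taking converses, one sees that on symmetric frames $\cb$ is equivalent to $\cf$, and $\cu$ to $\cd$.
If $\sym\in\Sigma$, let $\Sigma^*$ result from $\Sigma$ by replacing $\cb$ with $\cf$ and $\cu$ with $\cd$.
Otherwise, let $\Sigma^*=\Sigma$.
Thus $\CC_{\Sigma^*}=\CC_\Sigma$.

A set $\Sigma\subseteq\{\cf,\cb,\cd,\cu,\ser,\refl,\sym,\tra\}$ is {\em tame}\/ if at least one of the following holds:
\begin{itemize}
\item $\tra\notin\Sigma$,
\item $\cf,\cd\in\Sigma$,
\item $\sym\in\Sigma$ and $\Sigma\cap\{\cf,\cb,\cd,\cu\}\neq\emptyset$.
\end{itemize}

\subsection{Duality}

The involution $\tr$ on signed formulas swaps the symbols in each of the pairs $(+,-)$, $(\imp,\coimp)$, $(\top,\bot)$, $(\wedge,\vee)$, $(\square,\lozenge)$ and $(\blacksquare,\blacklozenge)$.
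Complementing valuations shows that $(W,\leq,R)$ validates a signed formula iff $(W,\geq,R)$ validates its image under $\tr$.
Reversing $\leq$ swaps $\cf$ with $\cd$ and $\cb$ with $\cu$, and does not affect the other conditions.

\section{Hilbert-style axiomatization}\label{sec:axioms}

An {\em intuitionistic modal logic (IML)}\/ is a set $\LL$ of signed formulas closed under substitution and under the finite calculus of~\cite[Section~7]{BG}.
We put $\LL^{\pm}=\{A:(\pm,A)\in\LL\}$.
The least IML is $\LL_{\min}$, and the least IML including a set $G$ is $\LL_{\min}\odot G$.

We need the following features of the calculus.
It is invariant under $\tr$.
Its propositional part provides intuitionistic reasoning in $\LL^+$, the dual reasoning in $\LL^-$, and the equivalence
\begin{equation}\label{switch}
A\imp B\in\LL^+\quad\text{iff}\quad B\coimp A\in\LL^-.
\end{equation}
The four modal connectives are monotone: if $A\imp B\in\LL^+$ then $\lozenge A\imp\lozenge B\in\LL^+$, and likewise for the other three.
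We also use its soundness and completeness.

\begin{proposition}[{\cite[Sections~7 and~10]{BG}}]\label{base}
$\Log(\CC)$ is an IML for every class $\CC$ of frames, and $\LL_{\min}=\Log(\CC_\emptyset)$.
\end{proposition}

An IML is {\em finitely axiomatizable}\/ if it equals $\LL_{\min}\odot G$ for a finite $G$.
It is {\em boundedly axiomatizable}\/ if, for some $k$, it equals $\LL_{\min}\odot G$ for a possibly infinite $G$ whose members have at most $k$ atoms each.

Let $\LL_\Sigma$ be the least IML containing $(+,A)$ for all formulas $A$ in those lines of Table~\ref{axioms} whose conditions belong to $\Sigma^*$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
$\cf$&$\lozenge p\imp\blacklozenge p$\\ \hline
$\cd$&$\blacksquare p\imp\square p$\\ \hline
$\cb$&$(\lozenge p\imp\square q)\imp\square(p\imp q)$\\ \hline
$\cu$&$\lozenge(p\coimp q)\imp(\square p\coimp\lozenge q)$\\ \hline
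$\ser$&$\blacklozenge\top$\\ \hline
$\refl$&$\blacksquare p\imp p$,\quad $p\imp\blacklozenge p$\\ \hline
$\sym$&$p\imp\square\lozenge p$,\quad $\lozenge\square p\imp p$\\ \hline
$\tra$&$\square p\imp\square\square p$,\quad $\lozenge\lozenge p\imp\lozenge p$\\ \hline
$\sym$ and $\tra$&$\blacksquare p\imp\blacksquare(p\wedge\blacksquare p)$,\quad $\blacksquare p\imp p\vee\blacksquare\bot$,\\
&$\blacklozenge(p\vee\blacklozenge p)\imp\blacklozenge p$,\quad $p\wedge\blacklozenge\top\imp\blacklozenge p$\\ \hline
$\dtm$&$\blacklozenge p\imp\square p$,\quad $\lozenge p\imp\blacksquare p$\\ \hline
\end{tabular}
\caption{}\label{axioms}
\end{table}

\begin{proposition}\label{soundness}
If $\tra\notin\Sigma$ or $\Sigma$ is tame, then $\LL_\Sigma\subseteq\Log(\CC_\Sigma)$.
\end{proposition}
\begin{proof}
The lines $\cf$, $\cd$, $\ser$, $\refl$, $\sym$ and $\dtm$ follow directly from the truth conditions.

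For $\cb$, let $s\models\lozenge p\imp\square q$ and $s\leq t\,R\,u\leq v$ with $v\models p$.
There is $t'\geq t$ with $t'Rv$.
Then $t'\models\lozenge p$, so $t'\models\square q$ and $v\models q$.
The line $\cu$ is dual.

In a transitive frame satisfying $\cb$ or $\cd$, we have ${\leq}\circ R\circ{\leq}\circ R\subseteq{\leq}\circ R\circ{\leq}$, so $\square p\imp\square\square p$ is valid.
Dually, $\lozenge\lozenge p\imp\lozenge p$ is valid in transitive frames satisfying $\cu$ or $\cf$.
If $\Sigma$ is tame and contains $\tra$, its frames satisfy $\cf$ and $\cd$, or $\cf$ and $\cb$, or $\cd$ and $\cu$.
Hence they validate both formulas.

Finally, let $R$ be symmetric and transitive, and let $R(t)\subseteq[p]$.
Each $u\in R(t)$ has $R(u)\subseteq[p]$, so $R(t)\subseteq[p\wedge\blacksquare p]$.
Moreover, $R(t)$ is empty or contains $t$, so $t\models p\vee\blacksquare\bot$.
This gives the first two formulas of the remaining line, and the other two are their duals.
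\end{proof}

Table~\ref{valid} lists five auxiliary formulas.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
(V1)&$\square p\imp\lozenge q\vee\blacksquare(q\coimp p)$\\ \hline
(V2)&$\square p\wedge\blacklozenge(p\imp q)\imp\lozenge q$\\ \hline
(V3)&$\lozenge r\imp(\square p\coimp\lozenge r)\vee\lozenge(r\wedge p)$\\ \hline
(V4)&$\blacksquare r\imp(\square p\coimp\blacksquare r)\vee\lozenge q\vee\blacksquare(q\coimp r\wedge p)$\\ \hline
(V5)&$\blacksquare r\imp\big((\square p\wedge\blacklozenge(r\wedge p\imp q))\coimp\blacksquare r\big)\vee\lozenge q$\\ \hline
\end{tabular}
\caption{}\label{valid}
\end{table}

\begin{proposition}
The formulas of Table~\ref{valid} are valid in all frames.
Hence every IML contains them with the sign $+$, as well as their images under $\tr$.
\end{proposition}
\begin{proof}
If $s\models\square p$ and $s\not\models\lozenge q$, every successor of $s$ satisfies $q\coimp p$ and refutes $p\imp q$.
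This gives (V1) and (V2).

For (V3), let $t\leq s$ have a successor satisfying $r$.
If $t\not\models\square p$ then $s\models\square p\coimp\lozenge r$.
Otherwise $s\models\lozenge(r\wedge p)$.

For (V4) and (V5), let $t\leq s$, $R(t)\subseteq[r]$ and $s\not\models\lozenge q$.
Note that $t\models\blacksquare r$.
If $t\not\models\square p$, then $t$ witnesses the first disjunct of both formulas.
Otherwise $R(t)\subseteq[r\wedge p]\setminus[q]$.
Then $s\models\blacksquare(q\coimp r\wedge p)$ and $t\not\models\blacklozenge(r\wedge p\imp q)$, which suffices.
\end{proof}

The calculus of~\cite{BG} has a rule $(\mathbf{R}8^+)$, leading from $(+,\lozenge A\imp B\vee\square C)$ to $(+,\lozenge A\imp B\vee\lozenge(A\wedge C))$, and its dual $(\mathbf{R}8^-)$.
Both come from~\cite{Prenosil}.
Residuation is enough to turn them into axioms.\footnote{The dual of (V3) is a form of the weak constant domain axiom of~\cite{FIK}.}

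\begin{proposition}
Replacing $(\mathbf{R}8^+)$ and $(\mathbf{R}8^-)$ by the axioms $(+,\mathrm{V3})$ and $\tr(+,\mathrm{V3})$ does not change the notion of IML.
\end{proposition}
\begin{proof}
Every IML contains the two axioms.
Conversely, let $\LL$ be closed under the modified calculus and let $\lozenge A\imp B\vee\square C\in\LL^+$.
By~(\ref{switch}), $(B\vee\square C)\coimp\lozenge A\in\LL^-$.
The dual of exportation gives $B\coimp(\square C\coimp\lozenge A)\in\LL^-$, so $(\square C\coimp\lozenge A)\imp B\in\LL^+$ by~(\ref{switch}).
Now (V3) yields $\lozenge A\imp B\vee\lozenge(A\wedge C)\in\LL^+$.
The other rule is obtained dually.
\end{proof}

\section{Prime filters and Existence Properties}\label{sec:existence}

In this section, $\LL$ is an IML with $\bot\notin\LL^+$.

\subsection{Prime filters}

A {\em prime filter}\/ is a set of formulas that includes $\LL^+$, is closed under modus ponens, omits $\bot$, and contains a disjunct of each disjunction it contains.
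Let $X$ be the set of prime filters, ordered by inclusion, and let $|A|=\{x\in X:A\in x\}$.
The following facts are standard in bi-intuitionistic logic; see the Lindenbaum Lemmas and the Existence Properties for $\imp$ and $\coimp$ in~\cite[Sections~8 and~9]{BG}.
\begin{itemize}
\item $A\in\LL^+$ iff $|A|=X$; $A\in\LL^-$ iff $|A|=\emptyset$; and $A\imp B\in\LL^+$ iff $|A|\subseteq|B|$.
\item $A\imp B\in x$ iff no $y\supseteq x$ lies in $|A|\setminus|B|$.
\item $A\coimp B\in x$ iff some $y\subseteq x$ lies in $|B|\setminus|A|$.
\end{itemize}
Unions and intersections of nonempty chains of prime filters are prime filters.
So, by Zorn's Lemma, each element of $|A|$ includes a minimal element of $|A|$, and each element of $X\setminus|A|$ is included in a maximal element of $X\setminus|A|$.
Note that
\begin{equation}\label{minimal}
\text{if $x$ is minimal in $|A|$ and $B\in x$, then $B\coimp A\notin x$.}
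\end{equation}
As a closed subspace of a power of $\{0,1\}$, the space $X$ is compact, and the sets $|A|$ are clopen.
By {\em compactness}\/ we mean that a directed family of nonempty closed sets has a nonempty intersection.
The {\em dual}\/ of an argument about $X$ is obtained by reversing inclusion, swapping $\in$ with $\notin$ for formulas, and dualizing the connectives.

\subsection{Admissible sets}

Put $xMy$ if, for all $A$, $\square A\in x$ implies $A\in y$, and $A\in y$ implies $\lozenge A\in x$.
A {\em window}\/ of $x$ is a set $|B|\setminus|C|$ with $\square B\in x$ and $\lozenge C\notin x$.
Since $\square$ preserves finite conjunctions and $\lozenge$ preserves finite disjunctions, the windows of $x$ form a directed family.
Its intersection is $M(x)$.

A closed set $S\subseteq X$ is {\em large for $x$}\/ if for all $A$,
\begin{itemize}
\item $S\subseteq|A|$ implies $\blacksquare A\in x$,
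\item $\blacklozenge A\in x$ implies $S\cap|A|\neq\emptyset$.
\end{itemize}
It is {\em admissible for $x$}\/ if, in addition, $S\subseteq M(x)$ and $S$ is convex.
Convexity means that $y\subseteq z\subseteq y'$ and $y,y'\in S$ imply $z\in S$.
By compactness, largeness and admissibility for $x$ pass to intersections of directed families.

\begin{proposition}[Existence Properties]\label{existence}
For all $x\in X$ and all formulas $A$:
\begin{enumerate}
\item $M(x)$ is admissible for $x$;
\item if $x$ is minimal in $|\lozenge A|$, then $M(x)\cap|A|\neq\emptyset$;
\item if $x$ is minimal in $|\blacksquare A|$, then $M(x)\cap|A|$ is admissible for $x$;
\item if $x$ is maximal in $X\setminus|\square A|$, then $M(x)\setminus|A|\neq\emptyset$;
\item if $x$ is maximal in $X\setminus|\blacklozenge A|$, then $M(x)\setminus|A|$ is admissible for $x$.
\end{enumerate}
\end{proposition}
\begin{proof}
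All these sets are closed and convex.
Observe that $|B|\setminus|C|$ is large for $x$ as soon as $\blacksquare(C\coimp B)\in x$ and $\blacklozenge(B\imp C)\notin x$.
Indeed, if $|E|$ includes $|B|\setminus|C|$ then $|C\coimp B|\subseteq|E|$, and if $|E|$ is disjoint from it then $|E|\subseteq|B\imp C|$.
The observation follows by monotonicity.

Let $|B|\setminus|C|$ be an arbitrary window of $x$, with $\square B\in x$ and $\lozenge C\notin x$.

$\mathbf{1)}$ By (V1), (V2) and the observation, the window is large for $x$.
Hence so is the intersection of all windows.

$\mathbf{2)}$ By (V3) and~(\ref{minimal}), $\lozenge(A\wedge B)\in x$.
Since $\lozenge C\notin x$, we get $|A\wedge B|\not\subseteq|C|$.
So every window meets $|A|$, and compactness applies.

$\mathbf{3)}$ By (V4) and~(\ref{minimal}), $\blacksquare(C\coimp A\wedge B)\in x$.
By (V5) and~(\ref{minimal}), $\blacklozenge(A\wedge B\imp C)\notin x$.
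So the intersection of each window with $|A|$ is large for $x$, and therefore $M(x)\cap|A|$ is large for $x$.

$\mathbf{4)}$ and $\mathbf{5)}$ are dual to $\mathbf{2)}$ and $\mathbf{3)}$.
\end{proof}

\begin{proposition}\label{effects}
In each item, assume that $\LL^+$ contains the formulas of the indicated line of Table~\ref{axioms}.
\begin{enumerate}
\item $(\cf)$ If $xMy$, $x\subseteq x'$ and $S$ is admissible for $x'$, then $y\subseteq y'$ for some $y'\in S$.
\item $(\cd)$ If $xMy$, $x'\subseteq x$ and $S$ is admissible for $x'$, then $y'\subseteq y$ for some $y'\in S$.
\item $(\cb)$ If $xMy$ and $y\subseteq y'$, then $x'My'$ for some $x'\supseteq x$.
\item $(\cu)$ If $xMy$ and $y'\subseteq y$, then $x'My'$ for some $x'\subseteq x$.
\item $(\ser)$ Admissible sets are nonempty.
\item $(\refl)$ Every set admissible for $x$ contains $x$.
\item $(\sym)$ $M$ is symmetric.
\item $(\tra)$ $M$ is transitive.
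\item $(\dtm)$ If $xMy$, then $\{y\}$ is admissible for $x$.
\end{enumerate}
\end{proposition}
\begin{proof}
$\mathbf{1)}$ For $A\in y$ we have $\lozenge A\in x'$, so $\blacklozenge A\in x'$ and $S$ meets $|A|$.
Apply compactness.
Item $\mathbf{2)}$ is dual.

$\mathbf{3)}$ Let $A\in y'$ and $B\notin y'$.
Then $A\imp B\notin y$, so $\square(A\imp B)\notin x$ and $\lozenge A\imp\square B\notin x$.
Hence the closed set $\{x'\supseteq x:\lozenge A\in x',\ \square B\notin x'\}$ is nonempty.
These sets form a directed family, and any $x'$ in its intersection has $x'My'$.
Item $\mathbf{4)}$ is dual.

$\mathbf{5)}$ Admissible sets meet $|\top|$.

$\mathbf{6)}$ Let $S$ be admissible for $x$.
It meets $|A|$ for all $A\in x$, and it meets $X\setminus|A|$ for all $A\notin x$.
By compactness, $S$ has an element above $x$ and an element below $x$.
By convexity, $x\in S$.

$\mathbf{7)}$ Let $xMy$.
If $\square A\in y$ then $\lozenge\square A\in x$, so $A\in x$.
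If $A\in x$ then $\square\lozenge A\in x$, so $\lozenge A\in y$.

$\mathbf{8)}$ Let $xMyMz$.
If $\square A\in x$ then $\square\square A\in x$, so $A\in z$.
If $A\in z$ then $\lozenge\lozenge A\in x$, so $\lozenge A\in x$.

$\mathbf{9)}$ If $A\in y$ then $\lozenge A\in x$, so $\blacksquare A\in x$.
If $\blacklozenge A\in x$ then $\square A\in x$, so $A\in y$.
\end{proof}

\section{Canonical Model Constructions}\label{sec:canonical}

We use three constructions, and first isolate what they have in common.
A {\em realization of $\LL$}\/ is a frame $(W,\leq,R)$ with a surjection $\lambda:W\to X$ such that $s\leq t$ iff $\lambda(s)\subseteq\lambda(t)$, and
\begin{description}
\item[(C1)] $\lambda(R(s))$ is admissible for $\lambda(s)$, for every $s$;
\item[(C2)] if $xMy$, there are $s,t$ with $sRt$, $\lambda(s)=x$ and $\lambda(t)=y$;
\item[(C3)] if $\blacksquare A\in x$, there is $s$ with $\lambda(s)\subseteq x$ and $\lambda(R(s))\subseteq|A|$;
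\item[(C4)] if $\blacklozenge A\notin x$, there is $s$ with $\lambda(s)\supseteq x$ and $\lambda(R(s))\cap|A|=\emptyset$.
\end{description}

\begin{proposition}\label{truth}
Every signed formula valid in a realization of $\LL$ belongs to $\LL$.
If $\LL^+$ contains the axiom for $\cf$, $\cd$ or $\ser$, then every realization of $\LL$ satisfies that condition.
\end{proposition}
\begin{proof}
Put $V(p)=\lambda^{-1}(|p|)$.
We show by induction on $A$ that $s\models A$ iff $A\in\lambda(s)$; the first assertion follows.
The non-modal cases follow from the facts on prime filters and the surjectivity of $\lambda$.

If $s\geq t\,R\,u$ and $A\in\lambda(u)$, then $\lozenge A\in\lambda(t)\subseteq\lambda(s)$ by (C1).
Conversely, let $\lozenge A\in\lambda(s)$ and take $x\subseteq\lambda(s)$ minimal in $|\lozenge A|$.
Proposition~\ref{existence}(2) gives $y\in M(x)\cap|A|$, and (C2) gives $s\models\lozenge A$.

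If $t\leq s$ and $\lambda(R(t))\subseteq|A|$, then $\blacksquare A\in\lambda(t)\subseteq\lambda(s)$ by (C1).
The converse is (C3).
The cases of $\square$ and $\blacklozenge$ are dual.

The second assertion follows from (C1) and Proposition~\ref{effects}(1,2,5).
\end{proof}

The reflexive one-point frame satisfies all our conditions.
So, by Proposition~\ref{soundness}, the logics $\LL_\Sigma$ considered below do not contain $(+,\bot)$, and Section~\ref{sec:existence} applies to them.
In each construction, $\lambda$ returns the first component of a world and $\leq$ is induced by $\lambda$.

\begin{proposition}\label{first}
Let $\Sigma$ be tame.
If $\tra\notin\Sigma$ or $\cf,\cd\in\Sigma$, then $\LL_\Sigma$ has a realization in $\CC_\Sigma$.
\end{proposition}
\begin{proof}
We may assume $\Sigma=\Sigma^*$.
The worlds are the pairs $(x,S)$ with $S$ admissible for $x$.
Put
\[
(x,S)\,R\,(y,T)\quad\text{iff}\quad
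\begin{cases}
y\in S&\text{when }\sym\notin\Sigma,\\
y\in S\text{ and }x\in T&\text{when }\sym\in\Sigma.
\end{cases}
\]
Every $(y,M(y))$ is a world.
It is a successor of $(x,S)$ whenever $y\in S$; in the second case, this uses the symmetry of $M$.
Hence $\lambda(R(x,S))=S$, and (C1) and (C2) hold.
Conditions (C3) and (C4) follow from Proposition~\ref{existence}(3,5).

It remains to check the conditions in $\Sigma$.
Proposition~\ref{truth} covers $\cf$, $\cd$ and $\ser$.
Proposition~\ref{effects}(6) covers $\refl$, and $\sym$ holds by definition.

If $\cb\in\Sigma$, then $\sym\notin\Sigma$.
Given $(x,S)\,R\,(y,T)\leq(y',T')$, Proposition~\ref{effects}(3) yields $x'\supseteq x$ with $x'My'$.
Then $(x,S)\leq(x',M(x'))\,R\,(y',T')$.
The case of $\cu$ is dual.

If $\tra\in\Sigma$, then $\cf,\cd\in\Sigma$.
By Proposition~\ref{effects}(1,2) with $x'=x$ and by convexity, $M(x)$ is the only set admissible for $x$.
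So $R$ is a copy of $M$, which is transitive.
\end{proof}

With symmetry, transitivity and only one of $\cf$ and $\cd$, we need sets that are admissible for all their elements at once.

\begin{proposition}\label{second}
If $\Sigma$ is tame and $\sym,\tra\in\Sigma$, then $\LL_\Sigma$ has a realization in $\CC_\Sigma$.
\end{proposition}
\begin{proof}
Assume again $\Sigma=\Sigma^*$, so that $\cf\in\Sigma$ or $\cd\in\Sigma$.
The worlds are the pairs $(x,S)$ where $S$ is admissible for $x$ and
\begin{itemize}
\item either $S=\emptyset$,
\item or $x\in S$ and $S$ is admissible for each of its elements.
\end{itemize}
Put $(x,S)\,R\,(y,T)$ iff $S=T\neq\emptyset$.
This relation is symmetric and transitive, and $\lambda(R(x,S))=S$, which gives (C1).
Since $M$ is symmetric and transitive, $xMy$ implies $x,y\in M(x)=M(y)$.
Hence every $(x,M(x))$ is a world, $\lambda$ is surjective and (C2) holds.

We verify (C3) and (C4) when $\cf\in\Sigma$; the verification for $\cd\in\Sigma$ is dual.
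If $\blacklozenge A\notin x$ then $\lozenge A\notin x$, so $(x,M(x))$ witnesses (C4).

For (C3), let $\blacksquare A\in x$ and take $y\subseteq x$ minimal in $|\blacksquare A|$.
By Zorn's Lemma, there is a maximal set $F$ of formulas such that $A\in F$, $F$ is closed under $\wedge$, and $\blacksquare B\in y$ for all $B\in F$.
Maximality and monotonicity give, for every formula $C$:
\begin{equation}\label{maxF}
\text{if $\blacksquare(B\wedge C)\in y$ for all $B\in F$, then $C\in F$.}
\end{equation}
For $B\in F$, the filter $y$ is minimal in $|\blacksquare(A\wedge B)|$, so $M(y)\cap|A\wedge B|$ is admissible for $y$.
These sets form a directed family.
Hence
\[
S=M(y)\cap\bigcap_{B\in F}|B|
\]
is admissible for $y$, and $S\subseteq|A|$.
It suffices to show that $(y,S)$ is a world, and we may suppose $S\neq\emptyset$.

Then $\bot\notin F$, so $\blacksquare\bot\notin y$ by~(\ref{maxF}).
The axiom $\blacksquare p\imp p\vee\blacksquare\bot$ gives $F\subseteq y$.
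Also $y\in M(y)$, because $M(y)\neq\emptyset$.
Thus $y\in S$.

Let $z\in S$, so that $S\subseteq M(y)=M(z)$.
If $\blacklozenge C\in z$, then $M(y)$ meets $|C|$.
So $\lozenge C\in y$, whence $\blacklozenge C\in y$ and $S$ meets $|C|$.
If $S\subseteq|C|$, then for every $B\in F$ we have $S\subseteq|B\wedge C|$, so $\blacksquare(B\wedge C)\in y$.
The axiom $\blacksquare p\imp\blacksquare(p\wedge\blacksquare p)$ and monotonicity give $\blacksquare(B\wedge\blacksquare C)\in y$.
By~(\ref{maxF}), $\blacksquare C\in F\subseteq z$.
Therefore $S$ is admissible for $z$.

The remaining conditions in $\Sigma$ follow from Propositions~\ref{truth} and~\ref{effects}(6).
\end{proof}

\begin{proposition}\label{third}
If $\dtm\in\Sigma\subseteq\{\cf,\cb,\cd,\cu,\ser,\dtm\}$, then $\LL_\Sigma$ has a realization in $\CC_\Sigma$.
\end{proposition}
\begin{proof}
The worlds are the nonempty $M$-paths $(x_0,x_1,\ldots)$ that are infinite or end at a filter for which $\emptyset$ is admissible.
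By Proposition~\ref{existence}(1), every finite $M$-path extends to a world.
Put $sRt$ iff $t$ results from $s$ by deleting its first term.
This relation is deterministic.
Condition (C2) is clear and (C1) follows from Proposition~\ref{effects}(9).

If $S$ is admissible for $x$, there is a world $s$ with $\lambda(s)=x$ and $\lambda(R(s))\subseteq S$.
Indeed, take $(x)$ if $S=\emptyset$, and otherwise extend $(x,y)$ for some $y\in S$.
So (C3) and (C4) follow from Proposition~\ref{existence}(3,5).

For $\cb$ and $\cu$, prefix the given path with the filter $x'$ supplied by Proposition~\ref{effects}(3,4).
Proposition~\ref{truth} covers the other conditions.
\end{proof}

\begin{proposition}\label{completeness}
If $\Sigma$ is tame, or if $\dtm\in\Sigma\subseteq\{\cf,\cb,\cd,\cu,\ser,\dtm\}$, then $\Log(\CC_\Sigma)=\LL_\Sigma$.
\end{proposition}
\begin{proof}
Combine Propositions~\ref{soundness} and~\ref{truth}--\ref{third}.
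\end{proof}

In view of~(\ref{switch}), this shows in particular that the two symmetry axioms put forward in the conclusion of~\cite{BG} are complete for $\CC_{\sym}$.

\section{Non-finite axiomatizability}\label{sec:negative}

A frame $\mathcal F$ {\em $k$-imitates}\/ a class $\CC$ if, for any model based on $\mathcal F$ and any $k$ atoms, there is a model based on a frame in $\CC$ in which the same signed formulas over these atoms are true.

\begin{proposition}\label{criterion}
Let $\LL\subseteq\Log(\CC)$ be an IML.
Suppose that for every $k$, some frame that $k$-imitates $\CC$ refutes a member of $\LL$.
Then $\LL$ is not boundedly axiomatizable.
\end{proposition}
\begin{proof}
Suppose $\LL=\LL_{\min}\odot G$, where the members of $G$ have at most $k$ atoms each.
If $\mathcal F$ $k$-imitates $\CC$, then $G\subseteq\Log(\{\mathcal F\})$.
The latter set is an IML, so it includes $\LL$.
This contradicts the hypothesis.
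\end{proof}

\subsection{About transitive frames}

Define
\[
B_1=q_1,\quad C_1=q_1\wedge p,\quad
B_{i+1}=q_{i+1}\wedge\blacklozenge B_i,\quad
C_{i+1}=q_{i+1}\wedge\lozenge C_i,
\]
\[
T_n\ =\ \blacksquare p\imp(\blacklozenge B_n\coimp\blacksquare p)\vee\lozenge C_n.
\]

\begin{proposition}\label{Tvalid}
For all $n\geq1$, $T_n$ is valid in all transitive frames.
\end{proposition}
\begin{proof}
We show by induction on $i$ that $R(t)\subseteq[p]$ and $t\models\blacklozenge B_i$ imply $t\models\lozenge C_i$.
Take $u\in R(t)$ satisfying $B_i$.
If $i=1$, then $u\models C_1$.
If $i>1$, then $R(u)\subseteq R(t)\subseteq[p]$, so the induction hypothesis gives $u\models\lozenge C_{i-1}$ and $u\models C_i$.

Now let $s\models\blacksquare p$, and take $t\leq s$ with $R(t)\subseteq[p]$.
If $t\not\models\blacklozenge B_n$ then $s\models\blacklozenge B_n\coimp\blacksquare p$.
Otherwise $t$, and hence $s$, satisfies $\lozenge C_n$.
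\end{proof}

Fix $n\geq2$.
Let $W=\{a_i^j,c_i^j: i\geq0,\ j\in\{0,1\}\}$.
The points $a_i^j$ and $c_i^j$ have {\em level}\/ $i$ and {\em branch}\/ $j$.
We write $\ell(s)$ for the level of $s$, and we name three points:
\[
o=a_1^0,\qquad o'=c_1^0,\qquad z=a_{n+1}^0.
\]
Define two relations on $W$.
\begin{itemize}
\item $s\leq t$ iff $s=t$; or $(s,t)$ has the form $(a_i^j,c_i^j)$; or $\ell(t)-\ell(s)$ is positive and even and $t\neq z$.
\item $sQt$ iff $s=t$; or $(s,t)$ has the form $(c_i^j,a_i^j)$; or $\ell(t)<\ell(s)$ and $(s,t)$ does not have the form $(a_{i+1}^j,c_i^0)$.
\end{itemize}
The first is a partial order in which $o$ and $z$ are minimal.
Let
\[
\mathcal F_n=(W,\leq,R),\quad\text{where } R=Q\setminus\{(z,o),(o',o)\}.
\]
The idea is as follows.
With one atom per level, one can force the path $z,a_n^0,\ldots,a_1^0=o$, although $z$ does not see $o$.
With few atoms, the two branches of some level are indistinguishable, and the path can be cut at that level.

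\begin{proposition}\label{Qfacts}
\begin{enumerate}
\item $Q$ is a preorder.
\item If $s\leq t$, then $tQs$, and hence $Q(s)\subseteq Q(t)$.
\item In every model based on $\mathcal F_n$, $[\lozenge A]=[\blacklozenge A]=\{s:Q(s)\cap[A]\neq\emptyset\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
$\mathbf{1)}$ Let $sQtQu$ with $s\neq t\neq u$.
The two steps cannot both stay within a level, so $\ell(u)<\ell(s)$.
Suppose $(s,u)=(a_{i+1}^j,c_i^0)$.
Then $t$ is on the level of $s$ or on the level of $u$.
But $s$ sees no other point of its level, and $u$ is seen by no other point of its level.
Hence $(s,u)$ does not have this form, and $sQu$.

$\mathbf{2)}$ This is read off the definitions.

$\mathbf{3)}$ We have $zRo'$, $o'Ro'$ and $o\leq o'$.
So $R(s)$ and $Q(s)$ meet the same upsets.
By~$\mathbf{2)}$, the set of $s$ such that $Q(s)$ meets $[A]$ is an upset.
The two equalities follow.
\end{proof}

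\begin{proposition}\label{Trefuted}
$T_n$ is not valid in $\mathcal F_n$.
\end{proposition}
\begin{proof}
Put $V(p)=W\setminus\{o\}$ and $V(q_i)=\{s:a_i^0\leq s\}$.
For $1\leq i\leq n$, we have $Q(a_{i+1}^0)\cap V(q_i)=\{a_i^0\}$.
Both $[B_i]$ and $[C_i]$ are included in $V(q_i)$.
So if $a_i^0$ satisfies $B_i$ and not $C_i$, then $a_{i+1}^0$ satisfies $\blacklozenge B_i$ and not $\lozenge C_i$.
Since $a_1^0$ satisfies $B_1$ and not $C_1$, induction gives $z\models\blacklozenge B_n$ and $z\not\models\lozenge C_n$.
As $z$ is minimal, $z\not\models\blacklozenge B_n\coimp\blacksquare p$.
Finally, $z\models\blacksquare p$ because $o\notin R(z)$.
\end{proof}

\begin{proposition}\label{Timitates}
If $n\geq2k+2$, then $\mathcal F_n$ $k$-imitates $\CC_{\refl,\tra,\cf,\cb,\cu}$.
\end{proposition}
\begin{proof}
Fix a valuation $V$ and $k$ atoms.
All formulas in this proof are over these atoms.
An upset meeting level $i$ includes every level $i'$ of the same parity with $i<i'\leq n$.
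So there are at most two levels among $2,\ldots,n$ that it meets without including.
Hence there is $m$ with $2\leq m\leq n$ such that each of the $k$ atoms has a constant truth value on level $m$.

Let $\sigma$ swap the two branches of level $m$ and fix all other points.
It is an automorphism of $(W,\leq)$.
For $s$ on level $m$, we have $R(\sigma(s))=\sigma(R(s))$.
Therefore, if $U$ is $\sigma$-invariant, so are $\{s:R(s)\subseteq U\}$ and $\{s:R(s)\cap U\neq\emptyset\}$.
By induction, all truth sets are $\sigma$-invariant.

Put
\[
S_0=W\setminus\{a_m^0,c_m^0\},\qquad
S_1=S_0\setminus\big(\{o\}\cup\{a_i^j:2\leq i\leq m,\ j\in\{0,1\}\}\big).
\]
Let $\pi:W\to S_0$ be the identity on $S_0$ and agree with $\sigma$ elsewhere.
It preserves $\leq$, and $s$ and $\pi(s)$ satisfy the same formulas.
Moreover,
\begin{equation}\label{piQ}
\pi(Q(s))\subseteq Q(s)\quad\text{for all }s\in S_0.
\end{equation}
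Indeed, if $s\in S_0$ and $Q(s)\not\subseteq S_0$, then $\ell(s)>m$, so $Q(s)$ contains $a_m^1$ and $c_m^1$.

Let $W'=\{(s,e):e\in\{0,1\},\ s\in S_e\}$, and define
\[
(s,e)\leq'(t,e')\ \text{ iff }\ s\leq t,\qquad
(s,e)\,R'\,(t,e')\ \text{ iff }\ sQt\text{ and }e\leq e'.
\]
Put $V'(p)=\{(s,e)\in W':s\in V(p)\}$.
The first components of the successors of $(s,e)$ form the set $Q(s)\cap S_e$.

\begin{claim}\label{cofinal}
If $(s,e)\in W'$ and $t\in Q(s)\cap S_0$, then $t\leq t'$ for some $t'\in Q(s)\cap S_e$.
\end{claim}
\begin{proof}
We may assume $e=1$ and $t\notin S_1$.
Then $t=a_i^j$ with $1\leq i\leq m$, and we take $t'=c_i^j\in S_1$.
Since $s\neq t$, either $s=t'$ or $\ell(s)>i$.
So $sQt'$ can fail only if $j=0$ and $s\in\{a_{i+1}^0,a_{i+1}^1\}$.
But $j=0$ and $t\in S_0$ imply $i<m$, and then neither of these two points is in $S_1$.
\end{proof}

\begin{claim}
$(W',\leq',R')$ belongs to $\CC_{\refl,\tra,\cf,\cb,\cu}$.
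\end{claim}
\begin{proof}
The relation $R'$ is a preorder because $Q$ is.
Let $(s,e)\,R'\,(t,e')$.

For $\cf$, let $(s,e)\leq'(s_1,e_1)$.
Then $t\in Q(s_1)$, and Claim~\ref{cofinal} gives a successor of $(s_1,e_1)$ above $(t,e')$.

For $\cb$, let $(t,e')\leq'(u,e'')$.
Any $s_1\geq s$ of sufficiently high level has $(s_1,0)\,R'\,(u,e'')$.

For $\cu$, let $(u,e'')\leq'(t,e')$.
Then $sQtQu$, so $(s,0)\,R'\,(u,e'')$, and $(s,0)\leq'(s,e)$.
\end{proof}

\begin{claim}
For all $A$ and all $(s,e)\in W'$, $(s,e)\models A$ iff $s\models A$.
\end{claim}
\begin{proof}
We use induction on formulas; $[A]$ denotes the truth set in $W$.
The pointwise cases are immediate.
For $\imp$ and $\coimp$, any witness in $W$ can be moved into $S_0$ by $\pi$.

{\em Case $\square A$.}
In both frames, for any two worlds, some world above the first sees the second.
So in both models $\square A$ holds everywhere if $A$ does, and nowhere otherwise.
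By the induction hypothesis and the properties of $\pi$, $A$ holds everywhere in one model iff it does in the other.

{\em Cases $\lozenge A$ and $\blacklozenge A$.}
By~(\ref{piQ}), Claim~\ref{cofinal} and the induction hypothesis, $(s,e)$ has a successor satisfying $A$ iff $Q(s)$ meets $[A]$.
The worlds with this property form an upset of $W'$, which is therefore the truth set of both $\lozenge A$ and $\blacklozenge A$.
Apply Proposition~\ref{Qfacts}(3).

{\em Case $\blacksquare A$.}
Suppose $t\leq s$ and $R(t)\subseteq[A]$.
Replacing $t$ by $\pi(t)$, we may assume $t\in S_0$.
If $t\notin\{z,o'\}$, then $Q(t)=R(t)$, and $(t,0)$ witnesses $(s,e)\models\blacksquare A$.
Otherwise $t\in S_1$ and $Q(t)\cap S_1\subseteq R(t)$, so $(t,1)$ is a witness.

Conversely, suppose $(t,e')\leq'(s,e)$ and $Q(t)\cap S_{e'}\subseteq[A]$.
It suffices to show $t\models\blacksquare A$.
\begin{itemize}
\item If $e'=0$, then $Q(t)\subseteq[A]$ by~(\ref{piQ}).
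\item If $e'=1$ and $\ell(t)\leq1$, then $R(t)\subseteq Q(t)\cap S_1\subseteq[A]$.
Indeed, $o$ is the only point of level at most $1$ outside $S_1$, and no other point of these levels is $R$-related to $o$.
\item If $e'=1$ and $\ell(t)\geq2$, then $a_0^1$ and $a_1^1$ lie in $Q(t)\cap S_1$, so they satisfy $A$.
Every point of $W\setminus S_1$ other than $o$ lies above one of them.
Hence $Q(t)\setminus\{o\}\subseteq[A]$.
If $t=z$, this says $R(t)\subseteq[A]$.
If $t\neq z$, there is $u\in\{a_0^1,a_1^1\}$ with $u\leq t$, and $R(u)\subseteq Q(t)\setminus\{o\}\subseteq[A]$.
\end{itemize}
In each case, $t\models\blacksquare A$.
\end{proof}

Every point of $W$ satisfies the same formulas as some point of $S_0$.
So the same signed formulas are true in the two models.
\end{proof}

\begin{proposition}\label{Tinterval}
Let $\LL$ be an IML that includes $\Log(\CC_{\tra})$ and is included in $\Log(\CC_{\refl,\tra,\cf,\cb,\cu})$ or in $\Log(\CC_{\refl,\tra,\cd,\cb,\cu})$.
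Then $\LL$ is not boundedly axiomatizable.
\end{proposition}
\begin{proof}
In the first case, apply Propositions~\ref{criterion}, \ref{Tvalid}, \ref{Trefuted} and~\ref{Timitates}.
In the second case, apply the first to $\tr(\LL)$, noting that $\tr(\LL_{\min}\odot G)=\LL_{\min}\odot\tr(G)$.
\end{proof}

\subsection{About Euclidean frames}

Let $D_n=\lozenge p_1\wedge\ldots\wedge\lozenge p_n$ and
\[
E_n\ =\ \blacklozenge(p_1\vee q)\wedge\ldots\wedge\blacklozenge(p_n\vee q)\imp
\big((\blacksquare D_n\imp\blacklozenge q)\imp\blacklozenge q\big).
\]

\begin{proposition}\label{Evalid}
For all $n\geq1$, $E_n$ is valid in all Euclidean frames.
\end{proposition}
\begin{proof}
Otherwise, some $s$ satisfies $\blacksquare D_n\imp\blacklozenge q$ and every $\blacklozenge(p_l\vee q)$, but not $\blacklozenge q$.
Take $t\geq s$ with $R(t)\cap[q]=\emptyset$.
Then $R(t)$ meets every $[p_l]$.
Each $u\in R(t)$ has $R(t)\subseteq R(u)$, so $u\models D_n$.
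Hence $t\models\blacksquare D_n$ and $t\models\blacklozenge q$, contrary to the choice of $t$.
\end{proof}

Fix $n\geq2$.
Let $P=\{u_1,\ldots,u_n,v_1,\ldots,v_n,x,y\}$ carry the partial order generated by $u_l<x<y$ for all $l$.
Let $H$ be the family of nonempty subsets of $P\setminus\{x\}$ that include none of the pairs $\{u_l,v_l\}$.

The worlds of the frame $\mathcal G_n$ are the pairs $(w,e)$ with $w\in e\in H$, and one more world $(x,*)$.
They are preordered by their first components.
For $e\in H$, the successors of $(w,e)$ are the worlds with second component $e$.
The successors of $(x,*)$ are the worlds whose first component is not $y$.

Worlds with the same first component satisfy the same formulas, so we regard truth sets as upsets of $P$.
Each world determines the set of first components of its successors.
Let $N(w)$ be the family of sets determined by the worlds with first component $w$.
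Thus
\[
N(x)=\{P\setminus\{y\}\},\qquad N(w)=\{e\in H:w\in e\}\quad(w\neq x).
\]

\begin{proposition}\label{Erefuted}
$E_n$ is not valid in $\mathcal G_n$.
\end{proposition}
\begin{proof}
Put $V(p_l)=\{v_l\}$ and $V(q)=\{y\}$.
Then $y\models\blacklozenge q$, $x\not\models\blacklozenge q$, and $x\models\blacklozenge(p_l\vee q)$ for every $l$.
The point $u_l$ is minimal and no member of $N(u_l)$ contains $v_l$, so $u_l\not\models D_n$.
For every $w\leq x$, each member of $N(w)$ contains some $u_l$.
Hence $x\not\models\blacksquare D_n$.
So $x\models\blacksquare D_n\imp\blacklozenge q$, and $E_n$ fails at $x$.
\end{proof}

\begin{proposition}\label{Eimitates}
If $n>4^k$, then $\mathcal G_n$ $k$-imitates $\CC_{\refl,\sym,\tra}$.
\end{proposition}
\begin{proof}
Fix a valuation and $k$ atoms.
There are $i\neq j$ such that $u_i$ agrees with $u_j$, and $v_i$ with $v_j$, on these atoms.
Swapping the indices $i$ and $j$ induces an automorphism of $\mathcal G_n$.
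So $v_i$ and $v_j$ satisfy the same formulas over the $k$ atoms.

Let $e_0=\{x,u_i\}\cup\{v_l:l\neq i\}$.
Let $\mathcal G'$ have the worlds $(w,e)$ with $w\in e\in H\cup\{e_0\}$.
Preorder them by their first components, relate those with equal second components, and use the same valuation on $P$.
The modal relation of $\mathcal G'$ is an equivalence relation, and its families are $N'(w)=\{e\in H\cup\{e_0\}:w\in e\}$.

We show by induction that each formula over the $k$ atoms has the same truth set in both models.
Only the modal cases need attention.
Let $U$ be the common truth set of $A$.
For $w\neq x$, both $N(w)$ and $N'(w)$ have the least member $\{w\}$, while $N'(x)=\{e_0\}$.

{\em Case $\blacksquare A$.}
For $w\neq x$, in either frame, the family of $w$ has a member included in $U$ iff $w\in U$.
If the family of $x$ has such a member, then $u_i\in U$, and $u_i<x$.
So in both models, $[\blacksquare A]$ is the upset generated by $U\setminus\{x\}$.

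{\em Case $\blacklozenge A$.}
For $w\neq x$, in either frame, the family of $w$ has a member disjoint from $U$ iff $w\notin U$.
For $x$, we must check that $U\cap e_0=\emptyset$ implies $U\subseteq\{y\}$, the converse being clear.
From $x\notin U$ we get $u_l\notin U$ for all $l$, and from $v_j\notin U$ we get $v_i\notin U$.

{\em Cases $\square A$ and $\lozenge A$.}
The formula $\square A$ holds at $w$ iff $U$ includes the union of all members of the families of the points $w'\geq w$.
The formula $\lozenge A$ holds at $w$ iff $U$ meets the corresponding union for the points $w'\leq w$.
After deleting $x$, these unions are the same in both frames:
\[
\begin{array}{c|ccc}
&w=u_l&w=v_l&w\in\{x,y\}\\ \hline
\square&P\setminus\{x\}&P\setminus\{x,u_l\}&P\setminus\{x\}\\
\lozenge&P\setminus\{x,v_l\}&P\setminus\{x,u_l\}&P\setminus\{x\}
\end{array}
\]
Each of these sets has a point below $x$ and a point above $x$.
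So adding $x$ to it affects neither its inclusion in the upset $U$ nor its meeting $U$.
\end{proof}

\begin{proposition}\label{Einterval}
No IML $\LL$ with $\Log(\CC_{\Euc})\subseteq\LL\subseteq\Log(\CC_{\refl,\sym,\tra})$ is boundedly axiomatizable.
\end{proposition}
\begin{proof}
Apply Propositions~\ref{criterion} and~\ref{Evalid}--\ref{Eimitates}.
\end{proof}

\subsection{The classification}

\begin{proposition}\label{main}
For every $\Sigma\subseteq\{\cf,\cb,\cd,\cu,\ser,\refl,\sym,\tra\}$, the following are equivalent:
\begin{enumerate}
\item $\Sigma$ is tame,
\item $\Log(\CC_\Sigma)=\LL_\Sigma$,
\item $\Log(\CC_\Sigma)$ is finitely axiomatizable,
\item $\Log(\CC_\Sigma)$ is boundedly axiomatizable.
\end{enumerate}
\end{proposition}
\begin{proof}
Proposition~\ref{completeness} gives $\mathbf{1){\Rightarrow}2)}$, and $\mathbf{2){\Rightarrow}3){\Rightarrow}4)}$ is clear.
For $\mathbf{4){\Rightarrow}1)}$, suppose $\Sigma$ is not tame, so that $\tra\in\Sigma$.

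If $\sym\notin\Sigma$, then $\Sigma$ omits $\cf$ or $\cd$.
So $\CC_\Sigma$ is included in $\CC_{\tra}$ and includes $\CC_{\refl,\tra,\cd,\cb,\cu}$ or $\CC_{\refl,\tra,\cf,\cb,\cu}$.
Proposition~\ref{Tinterval} applies.

If $\sym\in\Sigma$, then $\Sigma$ has no confluence condition.
Symmetric transitive relations are Euclidean, so $\CC_{\refl,\sym,\tra}\subseteq\CC_\Sigma\subseteq\CC_{\Euc}$.
Proposition~\ref{Einterval} applies.
\end{proof}

\section{Complexity}\label{sec:complexity}

{\em Tense formulas}\/ are built from atoms with the classical connectives and six boxes $[i]$ and $[i^-]$, for $i=1,2,3$.
They are evaluated in {\em structures}: classical Kripke models with three transitive relations $r_1,r_2,r_3$, where $[i]$ follows $r_i$ and $[i^-]$ follows its converse.
Horrocks, Sattler and Tobies~\cite[Section~4.2]{HST} prove that concept satisfiability is in $\PSPACE$ for $\mathcal{SI}$, the description logic $\mathcal{ALC}$ with transitive and inverse roles.
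In modal notation, this gives the following.

\begin{proposition}[\cite{HST}]\label{SI}
Satisfiability of tense formulas in structures is in $\PSPACE$.
\end{proposition}

A direct translation duplicates subformulas whenever it takes a reflexive or symmetric closure, and so may have exponential length.
We name the subformulas instead.

Fix $\Sigma\subseteq\{\ser,\refl,\sym,\tra\}$ and two new atoms $\mathsf w$ and $\mathsf h$.
Let $\mathcal D$ be a structure in which the set $W$ of points satisfying $\mathsf w$ is nonempty.
Let $\leq$ be the reflexive closure of the restriction of $r_1$ to $W$.
Let $V(p)$ consist of those $s\in W$ such that $p$ is true in $\mathcal D$ at all $t\geq s$.
We define a model $\mathcal D^\Sigma$.
\begin{itemize}
\item Suppose $\{\sym,\tra\}\not\subseteq\Sigma$.
Start from the restriction to $W$ of $r_2$ if $\tra\in\Sigma$, and of $r_2\circ r_3^{-1}$ otherwise.
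Take the symmetric closure if $\sym\in\Sigma$, and the reflexive closure if $\refl\in\Sigma$.
Then, if $\ser\in\Sigma$, add a loop at each point without a successor.
With the resulting relation $R$, put $\mathcal D^\Sigma=(W,\leq,R,V)$.
\item Suppose $\sym,\tra\in\Sigma$.
A {\em hub}\/ of $s\in W$ is an $r_2$-successor of $s$ satisfying $\mathsf h$.
The worlds of $\mathcal D^\Sigma$ are the pairs $(s,h)$ with $h$ a hub of $s$, and the pairs $(s,*)$ where $s\in W$ has no hub.
The preorder and the valuation depend on the first component only.
Two worlds are related iff their second components are the same hub.
If $\Sigma$ contains $\ser$ or $\refl$, add a loop at each $(s,*)$.
Truth at a world depends only on its first component, so we speak of truth at $s\in W$.
\end{itemize}

\begin{proposition}\label{coding}
Every $\mathcal D^\Sigma$ is based on a frame in $\CC_\Sigma$.
Conversely, every model based on a frame in $\CC_\Sigma$ is isomorphic to $\mathcal D^\Sigma$ for a structure $\mathcal D$ whose three relations are serial.
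\end{proposition}
\begin{proof}
The first assertion holds because adding loops preserves symmetry and transitivity.
For the second, start from $(W,\leq,R,V)$, make $\mathsf w$ true exactly on $W$, and put $r_1={\leq}$.
\begin{itemize}
\item If $\tra\notin\Sigma$, add for each edge $sRt$ a new point $e$ with $s\,r_2\,e$ and $t\,r_3\,e$.
\item If $\tra\in\Sigma$ and $\sym\notin\Sigma$, put $r_2=R$.
\item If $\sym,\tra\in\Sigma$, add for each $R$-class a new point satisfying $\mathsf h$, and make it an $r_2$-successor of the members of that class.
\end{itemize}
Finally, add three points $z_1,z_2,z_3$ satisfying neither $\mathsf w$ nor $\mathsf h$, and make $z_i$ an $r_i$-successor of every point.
The relations are now transitive and serial, and $\mathcal D^\Sigma$ is a copy of the given model.
\end{proof}

\begin{proposition}\label{pspace}
For every $\Sigma\subseteq\{\ser,\refl,\sym,\tra\}$, membership in $\Log(\CC_\Sigma)$ is $\PSPACE$-complete.
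In particular, membership in $\LL_{\min}$ is $\PSPACE$-complete.
\end{proposition}
\begin{proof}
Every nonempty preorder, with the identity as $R$, is a frame in $\CC_\Sigma$.
So for $A$ without $\coimp$ and without modal connectives, $(+,A)\in\Log(\CC_\Sigma)$ iff $A$ is intuitionistically valid.
The latter problem is $\PSPACE$-hard~\cite{Statman}.

For the upper bound, let $(\alpha,A)$ be given, and take a new atom $x_B$ for each subformula $B$ of $A$.
Writing out the truth condition of $B$ in $\mathcal D^\Sigma$ gives a tense formula $\delta_B$ of bounded size and modal depth at most $3$.
In it, each immediate subformula $C$ of $B$ is represented by $x_C$, which is consulted only at points of $W$.
Indeed, a quantifier over $\leq$ or $\geq$ takes at most one step.
A quantifier over successors, including the test for their absence, takes at most two further steps.
For example, $\delta_{\blacklozenge C}$ is $\varphi\wedge[1](\mathsf w\to\varphi)$, where
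\[
\begin{array}{ll}
\varphi=\langle2\rangle\langle3^-\rangle(\mathsf w\wedge x_C)&\text{if }\Sigma=\emptyset,\\
\varphi=\langle2\rangle\mathsf h\wedge[2](\mathsf h\to\langle2^-\rangle(\mathsf w\wedge x_C))\quad&\text{if }\Sigma=\{\sym,\tra\}.
\end{array}
\]
Let $\eta=\langle1\rangle\top\wedge\langle2\rangle\top\wedge\langle3\rangle\top$, let $\boxtimes$ abbreviate $[1][1^-][2][2^-][3][3^-]$, and put
\[
\theta=\eta\wedge\bigwedge_{i=1}^{3}([i]\eta\wedge[i^-]\eta)\wedge\bigwedge_B\big(\mathsf w\to(x_B\leftrightarrow\delta_B)\big),
\qquad
\Phi=\mathsf w\wedge\xi\wedge\bigwedge_{k=0}^{3\|A\|}\boxtimes^k\theta.
\]
Here $\xi$ is $\neg x_A$ if $\alpha=+$, and $x_A$ if $\alpha=-$.
The formula $\Phi$ is computable in polynomial time.
By Proposition~\ref{SI}, it suffices to show that $\Phi$ is satisfiable iff $(\alpha,A)\notin\Log(\CC_\Sigma)$.

If $(\alpha,A)$ fails in a model based on a frame in $\CC_\Sigma$, take the serial structure given by Proposition~\ref{coding} and interpret each $x_B$ by the truth set of $B$.
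Then $\theta$ holds everywhere, and $\Phi$ holds at a refuting point.

Conversely, let $\Phi$ hold at a point $d$ of a structure $\mathcal D$.
Measure distances along the relations $r_i$ and their converses.
If $\theta$ holds at $s$, then every $t$ at distance at most $1$ from $s$ is accessible from $s$ by the relation of $\boxtimes$.
To see this, note that $s$ and $t$ satisfy $\eta$, so each $r_i\circ r_i^{-1}$ has loops at $s$ and at $t$.
Moreover, if $s\,r_i\,t$ or $t\,r_i\,s$, then by transitivity $s$ and $t$ have a common $r_i$-successor.

By induction on $k\leq3\|A\|$, every point at distance at most $k$ from $d$ is therefore accessible by the relation of $\boxtimes^k$, and satisfies $\theta$.
Since each $\delta_B$ has depth at most $3$, an induction on $B$ shows that $x_B$ agrees with the truth of $B$ in $\mathcal D^\Sigma$ at all points of $W$ within distance $3(\|A\|-\|B\|)$ of $d$.
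Taking $B=A$, we see that $(\alpha,A)$ fails in $\mathcal D^\Sigma$.
\end{proof}

\section{Conclusion}

Among the eight conditions of Proposition~\ref{main}, transitivity is the only obstacle to finite axiomatizability.
The obstacle is not computational, since $\Log(\CC_{\tra})$ has the same complexity as $\LL_{\min}$.

Some questions remain.
Propositions~\ref{completeness} and~\ref{Einterval} settle $\CC_{\dtm}$ and $\CC_{\Euc}$, but only some of their combinations with the other conditions.
We do not know a transparent infinite axiomatization of $\Log(\CC_{\tra})$; the formulas $T_n$ show what it must be able to derive.
Finally, the reduction of Section~\ref{sec:complexity} relies on the independence of $\leq$ and $R$, and gives no bound in the presence of confluence conditions.

\end{document}
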